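# A LAW OF THE ITERATED LOGARITHM AND AN EQUIVALENT KERNEL FOR POLYNOMIAL LEAST SQUARES REGRESSION OF HIGH DEGREE

Claude

*Autonomous unpublished manuscript*

A polynomial with $r$ coefficients is fitted by least squares to $n$ i.i.d. pairs. The design density is positive almost everywhere on $[-1,1]$ and otherwise arbitrary. We prove that if $r\to\infty$ and $r/n\to0$, then at almost every $x$ the weights of the fit are equivalent, in probability, to those of the kernel $\sin(\pi u)/\pi u$ with bandwidth $\pi(1-x^2)^{1/2}/r$, and their absolute sum is $r^{o(1)}$. If the conditional variance is bounded, the conditionally centered fit is asymptotically normal. If the errors are sub-Gaussian, $r$ is nondecreasing without abrupt jumps, and $r\log\log n/n\to0$, it obeys a law of the iterated logarithm, with the constant that Härdle (1984) gave for Legendre series. These laws remain valid far beyond $r=n^{1/2}$, where the fit is known to become globally unstable for a uniform design.

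*AMS subject classification.* Primary 62G08, 60F15; secondary 62G20, 42C05.

*Key words and phrases.* Polynomial regression, law of the iterated logarithm, equivalent kernel, constrained equilibrium measure, leverage.

## 1. Introduction and background

Suppose that we observe independent copies $(X_1,Y_1),(X_2,Y_2),\ldots$ of a pair $(X,Y)$ with $EY^2<\infty$. Write $m(x)=E(Y\mid X=x)$ and $V^2(x)=\operatorname{var}(Y\mid X=x)$. Our only assumption on the design, in force throughout, is that

$$X\text{ takes values in }[-1,1]\text{ and has a density } f \text{ which is positive a.e. there.}\tag{1.1}$$

Thus $f$ may be unbounded, and its essential infimum may be zero on every subinterval.

Let $\Pi_r$ denote the real polynomials of degree less than $r=r(n)$. The least squares fit from $\Pi_r$ is

$$m_n(x)=\sum_{i=1}^nW_{ni}(x)Y_i,\qquad W_{ni}(x)=\sum_{j<r}p_j(x)p_j(X_i),\tag{1.2}$$

where $p_0,p_1,\ldots$ are the orthonormal polynomials for the inner product $\sum_{i\le n}p(X_i)q(X_i)$. It is an orthogonal polynomial estimator whose basis is generated by the data. We determine the exact size of its error at a point.

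Hall (1981) proved laws of the iterated logarithm (LIL) for density estimators. Härdle (1984) carried them over to kernel regression and to regression estimators built from the fixed Legendre basis. Both start from a sum of independent terms. The estimator (1.2) is not such a sum, since each weight depends on the whole design.

The usual remedy is to replace the empirical Gram matrix by its expectation. Newey (1997) did this for $r^3/n\to0$. The best general results known to us are those of Belloni, Chernozhukov, Chetverikov and Kato (2015) and Chen and Christensen (2015); see also Cohen, Davenport and Leviatan (2013). They need $\Xi_r\log r/n\to0$, where $\Xi_r$ is the maximum on $[-1,1]$ of the diagonal of the population reproducing kernel. For bounded $f$ one has $\Xi_r\ge cr^2$, so this requires $r^2\log r/n\to0$. If $f$ vanishes rapidly somewhere, $\Xi_r$ outgrows every power of $r$. The restriction reflects a real instability: for a uniform design, a stable fit requires $n$ to be at least of order $r^2$ (Xu and Zhang, 2024).

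We show that, at almost every fixed point, this instability has no effect on the limit laws. Put $\bar m_n(x)=E(m_n(x)\mid X_1,\ldots,X_n)$. For sub-Gaussian errors and almost every $x$,

$$\limsup_{n\to\infty}\pm\Big(\frac{n}{2r\log\log n}\Big)^{1/2}[m_n(x)-\bar m_n(x)]=\Big[\frac{V^2(x)}{\pi f(x)}\Big]^{1/2}(1-x^2)^{-1/4}\quad\text{a.s.},\tag{1.3}$$

provided that $r$ increases to infinity without abrupt jumps and $r\log\log n/n\to0$. The last requirement is the counterpart of the bandwidth condition in the LIL for local empirical processes (Deheuvels and Mason, 1994). For asymptotic normality we need only a bounded conditional variance, $r\to\infty$ and $r/n\to0$. The constant in (1.3) is the one in Härdle's Theorem 5.

The basis of these results is an equivalent kernel in the sense of Silverman (1984). Pointwise theory for least squares splines is due to Huang (2003), and there the basis functions have local support, which polynomials lack. For a fixed measure, the diagonal of the polynomial kernel was found by Máté, Nevai and Totik (1991) under a Szegő condition. Its sine kernel limit was obtained, in increasing generality, by Lubinsky (2008, 2009), Avila, Last and Simon (2010), and Eichinger, Lukić and Simanek (2021). Those theorems do not apply to the empirical measure, which is discrete and changes with $n$. For equispaced points, Rakhmanov (2007) proved interior bounds for polynomials of degree beyond $n^{1/2}$. His results are the closest precursor of our Lemma 2.

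Section 2 states the results on the weights, and Section 3 proves them. Section 4 contains the two limit laws. In Section 5 we bound the bias and show that, for Hölder regression functions, a suitable degree attains the optimal pointwise exponent at almost every $x$.

## 2. An equivalent kernel for the least squares weights

For $-1<x<1$ define

$$\rho(x)=\frac1{\pi(1-x^2)^{1/2}},\qquad h=h_n=\frac1{r\rho(x)},\qquad b_n=nhf(x),\qquad K(u)=\frac{\sin\pi u}{\pi u}.$$

We use two sets of conditions on the degree.

**(A)** $r\to\infty$ and $r/n\to0$.

**(B)** $r$ is nondecreasing, $r\to\infty$, $r\log\log n/n\to0$, and
$$\lim_{\lambda\downarrow1}\limsup_{n\to\infty}r(\lfloor\lambda n\rfloor)/r(n)=1.$$

The last part of (B) is Härdle's condition (5.1), and it implies $r(2n)=O(r(n))$. Let $v_n(x)=\sum_iW_{ni}^2(x)$.

**THEOREM 1.** *For almost every $x$,*

$$b_nv_n(x)\to1,\qquad b_n\sum_{i=1}^n\Big[W_{ni}(x)-b_n^{-1}K\Big(\frac{X_i-x}h\Big)\Big]^2\to0.\tag{2.1}$$

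*The convergence is in probability under* (A) *and almost sure under* (B).

Note that the bandwidth does not depend on $f$. To control the bias we need the absolute sum of the weights. Theorem 1 only bounds it by $O(r^{1/2})$, but much more is true.

**THEOREM 2.** *For almost every $x$,*

$$(\log r)^{-1}\log\sum_{i=1}^n|W_{ni}(x)|\to0,$$

*in probability under* (A) *and almost surely under* (B).

The main step is to bound a polynomial near $x$ by its values at the design points. We interpolate at selected design points. They are spread according to a measure that is dominated by a multiple of the design law and whose logarithmic potential is smallest at $x$. The measure comes from the constrained energy problem of Rakhmanov (1996) and Dragnev and Saff (1997). The imaginary unit is written $\mathrm i$, and $C,c$ denote positive constants whose values may change.

**LEMMA 1.** *Almost every $x\in(-1,1)$ has the following property. For each $\varepsilon>0$ there are $M<\infty$ and a probability density $\varphi\le M\min(f,1)$ such that $L(z)=\int\log|z-t|\,\varphi(t)\,dt$ satisfies $L(z)\ge L(x)$ for all $z\in\mathbb C$, and*

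$$L(x+\mathrm iy)-L(x)\le(1+\varepsilon)\pi\rho(x)y\quad\text{for all small }y>0.\tag{2.2}$$

Fix such an $x$ and $\varepsilon\in(0,\tfrac12)$. For complex $\zeta$ put

$$L_N(\zeta)=N[L(x+\zeta/N)-L(x)],\qquad \zeta^*=\operatorname{Re}\zeta+\mathrm i\max(1,|\operatorname{Im}\zeta|).$$

**LEMMA 2.** *We have $0\le L_N(\zeta)\le2\pi M|\zeta|$. Moreover, for all integers $n,N\ge1$ there is an event $\Omega(n,N)$ of probability at least $1-Ce^{-cn/N}$ on which*

$$|q(x+\zeta/N)|\le C\exp\{L_N(\zeta^*)+C|\zeta|^{2/3}\}\Big(\frac Nn\sum_{i=1}^nq^2(X_i)\Big)^{1/2}\tag{2.3}$$

*for all real polynomials $q$ of degree at most $(1-\varepsilon)N$ and all $|\zeta|\le N$. The constants depend only on $M$ and $\varepsilon$.*

## 3. Proofs

**PROOF OF LEMMA 1.** Let $w=M\min(f,1)$, with $M$ so large that $\int w>1$. The probability densities $\varphi\le w$ form a weakly compact subset of $L^2[-1,1]$, and $\log|s-t|$ is a Hilbert–Schmidt kernel. Hence some such $\varphi$ maximizes $\iint\log|s-t|\varphi(s)\varphi(t)\,ds\,dt$. Its potential $L$ is continuous on $\mathbb C$.

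Let $L_0$ be the minimum of $L$ on the support of $\varphi$. Off the support, $L$ is harmonic and tends to infinity at infinity, so $L\ge L_0$ everywhere. Let $A_M=\{t\in[-1,1]:\varphi(t)<w(t)\}$. Then $L=L_0$ a.e. on $A_M$. Otherwise, moving a little mass from where $L$ is near $L_0$ to a part of $A_M$ where it is larger would increase the double integral.

Let $g(z)=\log|z+(z^2-1)^{1/2}|$ be the Green function of the complement of $[-1,1]$. The function $L-L_0-g$ is continuous, bounded, harmonic off $[-1,1]$ and nonnegative on $[-1,1]$. Therefore $L-L_0\ge g$.

As $y\downarrow0$ we have $g(x+\mathrm iy)/y\to\pi\rho(x)$. At each Lebesgue point of $\varphi$,

$$\frac{L(x+\mathrm iy)-L(x)}y=\int\frac1{2y}\log\Big(1+\frac{y^2}{(t-x)^2}\Big)\varphi(t)\,dt\to\pi\varphi(x).$$

It follows that $\varphi\ge\rho$ a.e. on $A_M$. Both $\varphi$ and $\rho$ have integral one, so

$$\int_{A_M}|\varphi-\rho|\le\int_{[-1,1]\setminus A_M}\rho.\tag{3.1}$$

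On the complement of $A_M$ we have $\varphi=w$, so the integral of $\min(f,1)$ over it is at most $1/M$. By (1.1), the right side of (3.1) tends to zero as $M\to\infty$. Choose $M_j$ along which it is summable. Then almost every $x$ belongs to $A_{M_j}$ for all large $j$, and the corresponding densities satisfy $\varphi_j(x)\to\rho(x)$. Taking $j$ large proves the lemma. ∎

**PROOF OF LEMMA 2.** We use the coordinate $u=N(t-x)$. Let $\Psi(u)=N\int_{-\infty}^{x+u/N}\varphi$. This function increases from $0$ to $N$ with slope at most $M$, and $L_N(\zeta)=\int\log|1-\zeta/u|\,d\Psi(u)$. Since $L_N\ge0$,

$$L_N(\zeta)\le L_N(\zeta)+L_N(-\zeta)\le M\int\log(1+|\zeta|^2/u^2)\,du=2\pi M|\zeta|.$$

*Choice of nodes.* Let $j_0=\lfloor\Psi(0)\rfloor$. Cut $[0,N]$ into blocks at those of the integers $j_0\pm k(k+1)/2$, $k\ge0$, that it contains. The blocks have integer lengths, and no length occurs more than four times. A block containing $\Psi(u)$ has length at most $C(1+|u|)^{1/2}$.

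A block of length $s$ contains $2s$ intervals $[l/2+1/8,\,l/2+3/8]$ with integer $l$. Call their preimages under $t\mapsto\Psi(N(t-x))$ *cells*. Each cell has $\varphi$-mass $1/(4N)$, and hence design probability at least $1/(4MN)$. Call a cell *poor* if it contains fewer than $n/(8MN)$ of $X_1,\ldots,X_n$.

By Chernoff's inequality applied to their union, $s$ given cells are all poor with probability at most $\beta^s$, where $\beta=\exp\{-n/(32MN)\}$. Let $\Omega(n,N)$ be the event that every block, of length $s$ say, has at least $s$ cells that are not poor. Its complement has probability at most $4\sum_{s\ge1}(4\beta)^s$. This is at most $32\beta$ when $\beta\le1/8$, and otherwise the bound $32\beta$ is trivial.

On $\Omega(n,N)$, select $s$ cells that are not poor from each block of length $s$. In each selected cell take a design point at which $|q|$ is smallest. This gives $N$ nodes, with coordinates $u_1<\cdots<u_N$ in $[-2N,2N]$, such that

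$$u_{j+1}-u_j\ge\frac1{4M},\qquad q^2(x+u_j/N)\le\frac{8MN}n\sum_{i=1}^n q^2(X_i).\tag{3.2}$$

The function $\Delta(u)=\#\{j:u_j\le u\}-\Psi(u)$ has compact support. Each block receives as many nodes as its length, so $|\Delta(u)|\le C(1+|u|)^{1/2}$.

*The Lagrange polynomials.* Put $\omega(\zeta)=\prod_j(\zeta-u_j)$. For $|\operatorname{Im}\zeta|\ge1$, integration by parts gives

$$\log\Big|\frac{\omega(\zeta)}{\omega(\mathrm i)}\Big|-L_N(\zeta)+L_N(\mathrm i)=-\int\Delta(u)\operatorname{Re}\Big(\frac1{u-\zeta}-\frac1{u-\mathrm i}\Big)du.\tag{3.3}$$

Let $R=2+|\zeta|$. The range $|u|\le2R$ contributes at most $CR^{1/2}\log R$. On the remaining range the integrand is $O(R|u|^{-3/2})$. So (3.3) is $O(R^{2/3})$.

The separation in (3.2) gives

$$\frac{|\omega(u_j+\mathrm i)|}{|\omega'(u_j)|}=\prod_{l\ne j}\big(1+(u_l-u_j)^{-2}\big)^{1/2}\le C.$$

Since the nodes are real, $|\omega(\zeta)/(\zeta-u_j)|\le|\omega(\zeta^*)|$ for every $\zeta$. Apply (3.3) at $\zeta^*$ and at $u_j+\mathrm i$, and use $L_N(u_j+\mathrm i)\ge0$. The Lagrange polynomials then satisfy

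$$\Big|\frac{\omega(\zeta)}{\omega'(u_j)(\zeta-u_j)}\Big|\le C\exp\{L_N(\zeta^*)+C|\zeta|^{2/3}+C|u_j|^{2/3}\}.\tag{3.4}$$

*Damping.* We remove the last term in the exponent with a fast decreasing polynomial, a standard device (Ivanov and Totik, 1990). For integer $d\ge0$ define $S_d$ by

$$S_d(\sin\theta)=\frac{\sin(2d+1)\theta}{(2d+1)\sin\theta}.$$

This is an even polynomial of degree $2d$ with real zeros. It satisfies $S_d(0)=1$ and $|S_d(t)|\le\min\{1,((2d+1)|t|)^{-1}\}$ on $[-1,1]$. Put

$$T(u)=\prod_{l\ge1}S_{d_l}(u/4N),\qquad d_l=\lfloor\varepsilon Nl^{-4/3}/8\rfloor.$$

Then $\deg T<\varepsilon N$, and $|T(\mathrm iy)|\ge1$ for real $y$. For real $|u|\le4N$, every factor with $l\le(\varepsilon|u|/32e)^{3/4}$ is at most $1/e$ in modulus. Hence $|T(u)|\le C\exp(-c|u|^{3/4})$ there.

Given $|\zeta|\le N$, let $a=\operatorname{Re}\zeta$. The polynomial $u\mapsto q(x+u/N)T(u-a)$ has degree less than $N$, so it equals its Lagrange interpolant. Evaluate at $\zeta$, and use (3.4), $|T(\zeta-a)|\ge1$ and $|u_j|^{2/3}\le|u_j-a|^{2/3}+|\zeta|^{2/3}$. We find that $|q(x+\zeta/N)|$ is at most

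$$Ce^{L_N(\zeta^*)+C|\zeta|^{2/3}}\max_j|q(x+u_j/N)|\sum_j\exp\{C|u_j-a|^{2/3}-c|u_j-a|^{3/4}\}.$$

The sum is bounded because the nodes are separated. Now (3.2) gives (2.3). ∎

Let $\mathcal X$ be the set of points with the property in Lemma 1 that are also Lebesgue points of $f$ with $0<f(x)<\infty$. It has full measure in $[-1,1]$. For $x\in\mathcal X$ define

$$\sigma_n=b_n^{-1}\sum_{i\le n}\delta_{(X_i-x)/h},\qquad\|q\|_n^2=b_n^{-1}\sum_{i\le n}q^2(X_i).$$

**LEMMA 3.** *Let $x\in\mathcal X$. Under* (B) *the following two properties hold almost surely. Under* (A), *every subsequence has a further subsequence along which they hold almost surely.*

(R1) *For every bounded interval $I$, $\sigma_n(I)\to|I|$. For large $n$, $\sigma_n[-T,T]\le CT$ for all $T\ge1$.*

(R2) *For each $\varepsilon>0$ there is $C$ such that, for each fixed $R$ and all large $n$, every $q\in\Pi_r$ satisfies*

$$|q(x+hz)|\le Ce^{C|z|}\|q\|_n\quad(|z|\le R),$$
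$$|q(x+\mathrm ihy)|\le Ce^{(\pi+\varepsilon)|y|}\|q\|_n\quad(-R\le y\le R).$$

**PROOF.** Assume (B) and let $n_j=\lfloor\lambda^j\rfloor$, $\lambda>1$. Then $\sum_j\exp\{-cn_j/r(n_j)\}<\infty$ for every $c>0$.

For $a>0$ and $n_j\le n\le n_{j+1}$, the number of $i\le n$ with $0\le X_i-x\le ah_n$ lies between the corresponding counts for $(n_j,h_{n_{j+1}})$ and for $(n_{j+1},h_{n_j})$. By Chernoff's inequality and the Borel–Cantelli lemma, these counts are a.s. asymptotic to their means. Letting $\lambda\downarrow1$ gives $\sigma_n[0,a]\to a$, and the left side of $x$ is treated in the same way.

Also $P(|X-x|\le y)\le Cy$ for all $y>0$. So the probability that more than $CTb_{n_j}$ of the first $n_{j+1}$ points lie within $Th_{n_j}$ of $x$ is at most $\exp\{-cTn_j/r(n_j)\}$, for a suitable $C$. Summing over $T=1,2,4,\ldots$ and over $j$ completes (R1).

For (R2), choose $\lambda$ so that $r(n_{j+1})\le(1+\varepsilon)r(n_j)$ for large $j$. Put $N=\lceil r(n_{j+1})/(1-\varepsilon)\rceil$. Almost surely $\Omega(n_j,N)$ occurs for all large $j$. For $n_j\le n<n_{j+1}$, apply (2.3) with the first $n_j$ observations and $\zeta=Nhz$. Its last factor is at most $C\|q\|_n$, and $L_N(\zeta^*)\le C(1+|z|)$. This gives the first bound.

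For large $n$ we have $Nh\rho(x)=N/r\le1+5\varepsilon$. Hence (2.2) gives

$$L_N(\mathrm iNhy)\le(1+\varepsilon)(1+5\varepsilon)\pi|y|\quad\text{for }|y|\le R.$$

The term $C|\zeta|^{2/3}$ is at most $\varepsilon|y|+C'$. Since $\varepsilon$ is arbitrary, the second bound follows.

Under (A), pass to a subsequence along which $\sum e^{-cn/r}<\infty$ for every $c>0$. Then argue in the same way with $n$ in place of both $n_j$ and $n_{j+1}$. ∎

For real $s$ let

$$P_s(t)=\frac1{v_n(s)}\sum_{j<r}p_j(s)p_j(t).$$

Then $W_{ni}(s)=v_n(s)P_s(X_i)$. The polynomial $P_s$ minimizes $\sum_i q^2(X_i)$ over $q\in\Pi_r$ with $q(s)=1$, and the minimum is $1/v_n(s)$.

The next lemma is deterministic. Its compactness argument follows Lubinsky (2008) and Avila, Last and Simon (2010), with (R2) supplying the growth bound.

**LEMMA 4.** *Suppose that* (R1) *and* (R2) *hold at $x$ along a sequence of $n$, and let $a_n\to a\in\mathbb R$. Put $F_n(z)=P_{x+a_nh}(x+hz)$. Then $F_n\to K(\cdot-a)$ locally uniformly in $\mathbb C$, and $\int F_n^2\,d\sigma_n\to1$. In particular the measures $F_n^2\,d\sigma_n$ converge weakly to $K^2(u-a)\,du$.*

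**PROOF.** Write $x+a_nh=\cos\theta_0$ and $D(\theta)=\sin((r-\frac12)\theta)/\sin(\theta/2)$. Define $Q_n\in\Pi_r$ by

$$Q_n(\cos\theta)=\frac{D(\theta-\theta_0)+D(\theta+\theta_0)}{D(0)+D(2\theta_0)}.$$

For $0\le\theta\le\pi$, the term $D(\theta+\theta_0)$ is bounded and $|D(\theta-\theta_0)|\le\min\{2r,\pi/|\theta-\theta_0|\}$. Hence

$$|Q_n(x+hu)|\le C/(1+|u|)\quad\text{when }x+hu\in[-1,1].\tag{3.5}$$

Moreover $Q_n(x+hu)\to K(u-a)$ locally uniformly in real $u$. By (R1), $\|Q_n\|_n^2\to\int K^2=1$. The extremal property now gives $\limsup\int F_n^2\,d\sigma_n\le1$.

By (R2) the $F_n$ form a normal family. Any limit $F$ is entire of exponential type and satisfies $F(a)=1$. By (R1), $\int_{\mathbb R} F^2\le1$. By (R2), $\limsup_{|y|\to\infty}|y|^{-1}\log|F(\mathrm iy)|\le\pi$.

For a function of exponential type that is square integrable on $\mathbb R$, the type is determined by the growth on the imaginary axis. The Paley–Wiener theorem (Boas, 1954, Chapter 6) therefore gives $F(z)=(2\pi)^{-1}\int_{-\pi}^\pi e^{\mathrm isz}\psi(s)\,ds$ with $\psi\in L^2$. Then

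$$1=F(a)^2\le\frac1{2\pi}\int_{-\pi}^\pi|\psi|^2=\int F^2\le1.$$

Equality in the Cauchy–Schwarz inequality forces $F=K(\cdot-a)$. Finally, (R1) gives $\liminf\int F_n^2\,d\sigma_n\ge\int F^2=1$. ∎

**PROOF OF THEOREM 1.** Take $x\in\mathcal X$ and $a_n=0$ in Lemma 4. Then $1/(b_nv_n(x))=\int F_n^2\,d\sigma_n\to1$. The second expression in (2.1) equals $\int(b_nv_nF_n-K)^2\,d\sigma_n$. The integrand tends to zero locally uniformly, and the measures $F_n^2\,d\sigma_n$ and $K^2\,d\sigma_n$ are tight. So the integral tends to zero. Lemma 3 gives the two modes of convergence. ∎

**PROOF OF THEOREM 2.** We express the tail of the weights at $x$ through a Stieltjes transform. Lemma 4, applied at the other points of $(-1,1)$, shows that this transform is almost purely imaginary near the real axis. This is a finite-sample analogue of the reflectionless property of Jacobi matrices (Remling, 2011).

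*The transform.* Let $n>r\ge2$. The polynomial $B_s(t)=(t-s)P_s(t)$ is orthogonal to $\Pi_{r-1}$, so it lies in the span of $p_{r-1}$ and $p_r$. By the Christoffel–Darboux formula, $p_r'p_{r-1}-p_rp_{r-1}'$ has no real zero. It follows that two nonzero members of this span with a common real zero are proportional. It also follows that each member has a zero in the closed interval between any two real zeros of another nonzero member.

For $\operatorname{Im}z>0$ put

$$G_s(z)=(z-s)\sum_i\frac{(X_i-s)P_s^2(X_i)}{X_i-z}=\sum_i\frac{B_s^2(X_i)}{X_i-z}-\sum_i(X_i-s)P_s^2(X_i).\tag{3.6}$$

The second form shows that $\operatorname{Im}G_s>0$. Since $B_s$ is orthogonal to $t\mapsto(P_s(t)-P_s(z))/(t-z)$, the first form gives

$$G_s(z)=B_s(z)\sum_i\frac{B_s(X_i)}{X_i-z}.$$

Consequently, if $s'$ is a real zero of $B_s$, then $G_s$ is a positive multiple of $G_{s'}$.

*Its argument.* Fix an integer $A\ge1$. Put $\eta=A/r$ and

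$$\alpha_n(t)=\sup_{|s|\le1}|\arg G_s(t+\mathrm i\eta)-\pi/2|.$$

Let $t\in\mathcal X$, and form $h$, $b_n$ and $\sigma_n$ at the point $t$. We claim that (R1) and (R2) at $t$ imply

$$\limsup\alpha_n(t)\le2e^{-2A}.\tag{3.7}$$

By Lemma 4, $P_t$ changes sign in $(t,t+2h)$ for large $n$. So $B_t$ has two zeros in $[t,t+2h]$, and every $B_s$ has a zero there. It therefore suffices to treat $s=t+a_nh$ with $a_n\to a\in[0,2]$. With $\zeta=\mathrm iA\rho(t)-a$, the weak convergence in Lemma 4 gives

$$\frac{G_s(t+\mathrm i\eta)}{hb_n}\to\zeta\int\frac{uK^2(u)}{u-\zeta}\,du=\frac1{\pi^2}\int\sin^2(\pi u)\Big(\frac1{u-\zeta}-\frac1u\Big)du=\frac{\mathrm i}{2\pi}(1-e^{2\pi\mathrm i\zeta}).$$

Since $\rho\ge1/\pi$, we have $|e^{2\pi\mathrm i\zeta}|\le e^{-2A}$. This proves (3.7).

*Averaging.* Suppose that nonrandom, uniformly bounded functions $g_n\ge0$ tend to zero a.e. on $[-1,1]$. Then for almost every $x$,

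$$\int_{-1}^1\frac{g_n(t)\,dt}{|t-x-\mathrm i/r|}=o(\log r).\tag{3.8}$$

Indeed, let $g_k^*=\sup_{n\ge k}g_n$. At a Lebesgue point of $g_k^*$, the same integral of $g_k^*$ is $(2g_k^*(x)+o(1))\log r$. It remains to let $k\to\infty$.

Under (B), apply (3.8) to each sample path of $(\alpha_n-2e^{-2A})^+$, using (3.7) and Fubini's theorem. Under (A), apply it to $E(\alpha_n-2e^{-2A})^+$ and use Markov's inequality. For almost every $x$ we obtain

$$J_n:=\int_{-1}^1\frac{\alpha_n(t)\,dt}{|t-x-\mathrm i/r|}\le(4e^{-2A}+o(1))\log r,\tag{3.9}$$

almost surely or in probability, respectively.

*The tail of the weights.* Take such an $x$ in $\mathcal X$ and write $G=G_x$. The function $\log G(z+\mathrm i\eta)$ has bounded imaginary part. For $\eta\le y\le2$, the Schwarz formula gives

$$\log\frac{G(x+\mathrm i\eta+\mathrm iy)}{G(x+2\mathrm i\eta)}=\frac1\pi\int\Big(\frac1{t-x-\mathrm iy}-\frac1{t-x-\mathrm i\eta}\Big)\Big[\arg G(t+\mathrm i\eta)-\frac\pi2\Big]dt.$$

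The first factor of the integrand has modulus at most $\min\{|t-x-\mathrm i/r|^{-1},\,2(t-x)^{-2}\}$. So the right side has modulus at most $J_n/\pi+C$.

By (3.6), $|G(x+2\mathrm i\eta)|\le2\eta/v_n(x)$ and

$$\operatorname{Im}G(x+\mathrm iy)\ge\frac y2\sum_{|X_i-x|\ge y}P_x^2(X_i).$$

Combining these bounds, for $2\eta\le y\le2$,

$$\sum_{|X_i-x|\ge y}W_{ni}^2(x)\le Ce^{J_n/\pi}\,\eta v_n(x)/y.$$

By Theorem 1, $\eta v_n(x)\le C/n$, where $C$ now depends on $A$. By (R1), at most $Cny$ design points lie within $2y$ of $x$. Both statements hold eventually under (B), and with probability tending to one under (A).

By the Cauchy–Schwarz inequality, each shell $y\le|X_i-x|<2y$ then contributes at most $Ce^{J_n/2\pi}$ to $\sum_i|W_{ni}(x)|$. The points within $2\eta$ of $x$ contribute at most $C$. Thus

$$1=\sum_iW_{ni}(x)\le\sum_i|W_{ni}(x)|\le Ce^{J_n/2\pi}\log r.$$

Use (3.9) and let $A\to\infty$. ∎

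## 4. Limit laws for the least squares estimator

Put $\xi=Y-m(X)$ and $\xi_i=Y_i-m(X_i)$, so that $m_n(x)-\bar m_n(x)=\sum_iW_{ni}(x)\xi_i$.

**THEOREM 3.** *Assume* (A) *and that $V$ is bounded. For almost every $x$,*

$$(n/r)^{1/2}[m_n(x)-\bar m_n(x)]\to_d N\Big(0,\ \frac{V^2(x)}{\pi f(x)(1-x^2)^{1/2}}\Big).$$

For the LIL we assume that the errors are sub-Gaussian: for some $\kappa>0$,

$$E(e^{s\xi}\mid X)\le e^{\kappa^2s^2/2}\quad\text{a.s., for all real }s.\tag{4.1}$$

This covers bounded responses and normal errors with bounded variance.

**THEOREM 4.** *Assume* (B) *and* (4.1). *Then* (1.3) *holds for almost every $x$.*

**PROOF OF THEOREM 3.** By Theorem 1, the conditional variance of

$$b_n^{1/2}\sum_i\big[W_{ni}(x)-b_n^{-1}K((X_i-x)/h)\big]\xi_i$$

tends to zero in probability. It remains to consider $b_n^{-1/2}\sum_iK((X_i-x)/h)\xi_i$, which has i.i.d. centered terms. Its variance is

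$$f(x)^{-1}\int K^2(u)\,(V^2f)(x+hu)\,du,$$

and this tends to $V^2(x)$ at Lebesgue points of $V^2f$.

Since $|K|\le1$ and $b_n\to\infty$, for each integer $T$ the Lindeberg sum is eventually bounded by the same integral with $V^2(t)$ replaced by $E(\xi^2I(|\xi|>T)\mid X=t)$. For almost every $x$, this bound tends to zero as first $n\to\infty$ and then $T\to\infty$. So the limit law is $N(0,V^2(x))$. Finally, $b_n=nf(x)/(r\rho(x))$. ∎

Theorem 1 does not by itself yield a LIL. It has no rate, so the approximation errors for different $n$ cannot be handled by a union bound. We show that in each block $2^k\le n<2^{k+1}$ the weight vectors fall into few small clusters. The tool is the leave-one-out identity for leverages, as used for example by Mourtada (2022).

Regard $W_n=(W_{n1}(x),\ldots,W_{nn}(x),0,\ldots)$ as an element of $\ell^2$, and put $\gamma_k=2^{-k}r(2^{k+1})$.

**LEMMA 5.** *Assume* (B). *For almost every $x$, almost surely, the following holds for all large $k$. The integers in $[2^k,2^{k+1})$ can be divided into at most $2k^4+1$ intervals, depending only on the design, such that $\|W_n-W_{n'}\|^2\le8\gamma_k/k$ whenever $n$ and $n'$ lie in the same interval.*

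**PROOF.** For $s\le n$, let $\mathcal A(n,s)$ be the affine set of vectors $a$, supported on $\{1,\ldots,n\}$, with $\sum_i a_iq(X_i)=q(x)$ for all $q\in\Pi_s$. By the Gauss–Markov theorem, its element of least norm is the least squares weight vector $W(n,s)$. Write $v(n,s)=\|W(n,s)\|^2$.

If $n'\le n\le n''$ lie in the block, then

$$\mathcal A(n',r(n''))\subset\mathcal A(n,r(n))\subset\mathcal A(n'',r(n')).$$

Pythagoras' theorem therefore gives

$$\|W_n-W(n'',r(n'))\|^2=v_n(x)-v(n'',r(n'))\le v(n',r(n''))-v(n'',r(n')).\tag{4.2}$$

The ratio $\ell(n,s)=v(n,s)/(1+v(n,s))$ is the diagonal entry belonging to $x$ in the hat matrix of the design $x,X_1,\ldots,X_n$. That matrix has trace $s$. Now let $x$ be drawn independently from $f$. By exchangeability, $E\ell(n,s)=s/(n+1)$.

For an interval $J=[n',n'']$ of integers put

$$\operatorname{osc}(J)=\ell(n',r(n''))-\ell(n'',r(n'))\ge0.$$

Then

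$$E\operatorname{osc}(J)=\frac{r(n'')-r(n')}{n'+1}+r(n')\Big(\frac1{n'+1}-\frac1{n''+1}\Big).$$

Summed over disjoint subintervals of the block, this is at most $2\gamma_k$.

The dyadic subintervals of the block form $k+1$ generations. Call one *bad* if $\operatorname{osc}(J)>\gamma_k/k$, and *good* otherwise. The expected number of bad intervals is at most $2k(k+1)$. By Markov's inequality, the Borel–Cantelli lemma and Fubini's theorem, for almost every $x$ there are a.s. at most $k^4$ bad intervals for all large $k$.

Singletons are good. So the maximal good intervals partition the block, and there are at most $2k^4+1$ of them. On a good interval both leverages are at most $v_{n'}(x)+\gamma_k/k$, which tends to zero by Theorem 1. Hence the right side of (4.2) is eventually at most $2\operatorname{osc}(J)\le2\gamma_k/k$. The triangle inequality completes the proof. ∎

**PROOF OF THEOREM 4.** Take $x\in\mathcal X$ for which Lemma 5 holds and which is a Lebesgue point of $V^2f$. Write

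$$Z(a)=\sum_i a_i\xi_i,\qquad\phi(n)=(2\log\log n/b_n)^{1/2}.$$

We must prove that $\limsup\pm Z(W_n)/\phi(n)=V(x)$ a.s.

Given $\varepsilon\in(0,\frac12)$, choose a continuous function $H$, supported in some $[-R,R]$, with $\int H^2=1$ and $\int(H-K)^2<\varepsilon^2$. Let $U_n\in\ell^2$ have coordinates $b_n^{-1}H((X_i-x)/h_n)$ for $i\le n$, and zero afterwards. Let $n_j=\lfloor\lambda^j\rfloor$.

*The kernel sums along $n_j$.* We first show that for every $\lambda>1$,

$$\limsup_{j\to\infty}\pm Z(U_{n_j})/\phi(n_j)=V(x)\quad\text{a.s.}\tag{4.3}$$

Let $Z_n'$ be the part of $Z(U_n)$ coming from a nonrandom set of $(\tau+o(1))n$ indices, where $\tau>0$. By (4.1),

$$E(e^{s\xi}\mid X)=1+s^2V^2(X)/2+O(|s|^3)$$

uniformly as $s\to0$. For fixed real $\theta$ take $s=\theta(\log\log n/b_n)^{1/2}$, which tends to zero by (B). Then

$$\log E\exp(sb_nZ_n')=\big(\tau\theta^2V^2(x)/2+o(1)\big)\log\log n.$$

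The Gärtner–Ellis theorem (Dembo and Zeitouni, 1998, Theorem 2.3.6) gives, for $t>0$,

$$P(\pm Z_n'>t\phi(n))=(\log n)^{-t^2/(\tau V^2(x))+o(1)}.$$

When $V(x)=0$, this is to be read as decay faster than every power of $\log n$.

Taking $\tau=1$ and applying the Borel–Cantelli lemma gives the upper bound in (4.3). For the lower bound, fix an integer $l\ge1$ and split $Z(U_{n_{lj}})$ at the index $n_{l(j-1)}$. The later parts are independent for different $j$ and have $\tau=1-\lambda^{-l}$. The earlier parts have $\tau=\lambda^{-l}$. The two Borel–Cantelli lemmas show that the limit superior is at least $V(x)\{(1-\lambda^{-l})^{1/2}-\lambda^{-l/2}\}$. Letting $l\to\infty$ proves (4.3).

*Comparison of the weights.* By Theorem 1 and (R1),

$$b_n\|W_n-U_n\|^2\to\int(K-H)^2<\varepsilon^2\quad\text{a.s.}$$

Let $n_j\le n<n_{j+1}$. By (R1), applied at $n$ and at $n_j$, the number of $i\in(n_j,n]$ with $|X_i-x|\le Rh_n$ is at most $(2R(\lambda-1)+o(1))b_n$. These coordinates therefore contribute at most $C(\lambda-1)+o(1)$ to $b_n\|U_n-U_{n_j}\|^2$. The coordinates $i\le n_j$ contribute

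$$\frac{b_n}{b_{n_j}}\int\Big[\frac{b_{n_j}}{b_n}H\Big(\frac{h_{n_j}}{h_n}u\Big)-H(u)\Big]^2d\sigma_{n_j}(u).$$

By (B), (R1) and the uniform continuity of $H$, this is eventually as small as we please if $\lambda$ is close to one. Fix $\lambda$ so that, a.s. for all large $j$,

$$b_n\|W_n-U_{n_j}\|^2\le4\varepsilon^2,\qquad|\phi(n)/\phi(n_j)-1|\le\varepsilon\qquad(n_j\le n<n_{j+1}).\tag{4.4}$$

*The remainder.* Condition on the whole design sequence. By (4.1),

$$P(|Z(a)|>t)\le2\exp\{-t^2/(2\kappa^2\|a\|^2)\}.$$

Cut the intervals of Lemma 5 further at the points $n_j$. For large $k$, the $k$th block then has at most $3k^4$ pieces. Let $n^*$ be the first element of the piece containing $n$. For $n_j\le n<n_{j+1}$,

$$Z(W_n)-Z(U_{n_j})=Z(W_n-W_{n^*})+Z(W_{n^*}-U_{n_j}).$$

By Lemma 5, the probability that the first term exceeds $4\kappa\gamma_k^{1/2}$ in modulus for some $n$ in the block is at most $2^{k+1}e^{-k}$. Note that $\gamma_k^{1/2}=O(b_n^{-1/2})=o(\phi(n))$.

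By (4.4), the probability that the second term exceeds $6\kappa\varepsilon\phi(n^*)$ in modulus for some piece is at most $6k^4(\log2^k)^{-9}$.

Both bounds are summable in $k$. Hence

$$\limsup_{n\to\infty}|Z(W_n)-Z(U_{n_j})|/\phi(n)\le18\kappa\varepsilon\quad\text{a.s.}$$

Combine this with (4.3) and (4.4), and let $\varepsilon\to0$. ∎

## 5. The bias and the rate of convergence

Suppose now that $m$ belongs to the Hölder class of order $s>0$ on $[-1,1]$. That is, $m$ has $\lceil s\rceil-1$ derivatives, and the last of them is Hölder continuous with exponent $s-\lceil s\rceil+1$.

**THEOREM 5.** *For such $m$ and almost every $x$,*

$$|\bar m_n(x)-m(x)|\le r^{-s+o(1)},\tag{5.1}$$

*in probability under* (A) *and almost surely under* (B). *This has two consequences.*

(i) *If, in addition to their assumptions, $r\ge n^a$ for some $a>1/(2s+1)$ and all large $n$, then Theorems 3 and 4 hold with $m(x)$ in place of $\bar m_n(x)$.*

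(ii) *If $r=\lceil n^{1/(2s+1)}\rceil$, then for almost every $x$,*

$$|m_n(x)-m(x)|\le n^{-s/(2s+1)+o(1)}.$$

*This holds in probability if $V$ is bounded, and almost surely under* (4.1).

**PROOF.** By Jackson's theorem, some $q\in\Pi_r$ satisfies $\sup_{[-1,1]}|m-q|\le Cr^{-s}$. The weights reproduce $q$, so

$$|\bar m_n(x)-m(x)|\le Cr^{-s}\Big(1+\sum_i|W_{ni}(x)|\Big).$$

Theorem 2 gives (5.1). In case (i), $r^{-s+\varepsilon}=o((r/n)^{1/2})$ for small $\varepsilon$. In case (ii), condition (B) holds, and we combine (5.1) with Theorem 3 or Theorem 4. ∎

The exponent in (ii) is the optimal one (Stone, 1980). For $s<1/2$ it is reached with $r$ of larger order than $n^{1/2}$.

**REMARK 1.** The condition $r/n\to0$ is necessary in Theorem 1. Let $x\in\mathcal X$, and suppose that $cn\le r\le n$ along a subsequence. For fixed $T$, the probability that no design point lies within $Th$ of $x$ then stays bounded away from zero. Given this event, (3.5) shows that $\|Q_n\|_n^2$ has conditional expectation at most $C/T$. Since $b_nv_n(x)\ge\|Q_n\|_n^{-2}$, choosing $T$ large shows that $b_nv_n(x)$ cannot tend to one in probability.

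**REMARK 2.** The results concern one regressor and almost every interior point, and they assert no uniformity in $x$. The tail condition (4.1) is stronger than the moment conditions used by Härdle (1984) for the Legendre estimator. We have not determined how far it can be relaxed, nor whether the factor $r^{o(1)}$ in (5.1) can be removed.
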